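\documentclass[11pt,letterpaper]{amsart}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, bbm, mathtools, eucal}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}{Question}
\newtheorem{example}[theorem]{Example}

\newcommand{\1}{\mathbbm{1}}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\lD}{\underline{\mathrm{D}}{}}
\newcommand{\uD}{\overline{\mathrm{D}}{}}
\newcommand{\LD}{\mathrm{L}}
\newcommand{\R}{\mathrm{R}}
\newcommand{\lR}{\underline{\mathrm{R}}{}}
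\newcommand{\uR}{\overline{\mathrm{R}}{}}
\newcommand{\KS}{\mathrm{KS}}
\newcommand{\kl}{{\scriptscriptstyle\mathrm{KL}}}
\newcommand{\tv}{{\scriptscriptstyle\mathrm{TV}}}
\newcommand{\hl}{{\scriptscriptstyle\mathrm{H}}}

\begin{document}
\title{Chernoff--Stein for $\pi$-Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The $f$-divergence over rays of Wang and Lim relies on rays being closed under both unions and intersections. Over a general $\pi$-system there are two natural substitutes, a Choquet integral and a projection. Every definition that obeys data processing for intersection-preserving maps, and takes the usual values on $\sigma$-algebras and chains, lies between them. We show that mixed Poisson processes are extremal for comparing the two. For R\'enyi divergences of order $0\le\alpha<1$ they differ by at most a logarithmic term, uniformly over all spaces, $\pi$-systems, and measures, and we find the exact bound for $\alpha\le1/2$. We then extend the Stein and Chernoff theorems to tests whose sections lie in an arbitrary $\pi$-system. For $0\le\alpha\le1$, which includes both Kullback--Leibler divergences, all such definitions grow at the same rate on powers and exactly one is additive. For every $\alpha>1$ the rates can differ. We also determine the $\pi$-systems on which the Choquet integral problem of Wang and Lim has a solution compatible with Stein's lemma.
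\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The Kullback--Leibler and R\'enyi divergences owe their place in statistics to two facts. They add over independent observations, and they give the exact exponential rates at which the errors of the best tests decay \cite{Chernoff,DZ}. Both facts concern $\sigma$-algebras, as they presume that any Boolean combination of available events is again available. Many classes of interest, such as orthants, intervals, convex sets, and the void events of a point process, are closed only under intersections. They are $\pi$-systems.

Wang and Lim \cite{WL} defined an $f$-divergence over the $\pi$-system $\mathcal{R}$ of left rays by
\begin{equation}\label{eq:WL}
\D_f^{\mathcal{R}}(\mu\Vert\nu)=\int f\Bigl(\operatorname{proj}\frac{\d\mu}{\d\nu}\Bigr)\,\d\nu,
\end{equation}
where the projection, in $L^2(\nu)$, is onto the functions whose superlevel sets are rays. They asked whether the Choquet integral can supply a definition for more general classes, $\pi$-systems in particular \cite[Open Problem~1]{WL}. The difficulty appears already in the plane.

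\begin{example}
Let $A,B\subseteq\mathbb{R}^2$ be lower quadrants, neither containing the other. The function $\1_A+\1_B$ has the superlevel set $A\cup B$, which is not a quadrant. So the functions whose superlevel sets are quadrants do not form a convex set, and \eqref{eq:WL} has no direct analogue.
\end{example}

There are two natural ways to proceed on a $\pi$-system $\cC$. One keeps the nonconvex set of $\cC$-measurable functions and uses it in the variational formula for $\D_f$, whose integrals then become Choquet integrals. This gives a divergence $\lD_f^\cC$. The other keeps the projection and minimizes $\D_f(\zeta\Vert\nu)$ over the measures $\zeta$ that dominate $\mu$ on $\cC$. This gives a divergence $\uD_f^\cC$. Precise definitions are in Section~\ref{sec:def}. We show there that these two enclose every \emph{extension} of $\D_f$, meaning every definition that obeys data processing for intersection-preserving maps and takes the usual values on $\sigma$-algebras and finite chains.

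To choose among extensions we turn to repeated sampling. Let $\cC^n$ be the $\pi$-system of measurable subsets of $\Omega^n$ all of whose axis-parallel sections lie in $\cC$. For the full $\sigma$-algebra this is the product $\sigma$-algebra, and for rays it is the class of Borel lower sets in $\mathbb{R}^n$.

\begin{question}\label{ques}
How far apart can two extensions be? Is one of them additive, and does it give the error exponents of tests with acceptance regions in $\cC^n$?
\end{question}

Our answers hold for every $\pi$-system on every measurable space and for every pair of probability measures. No topology, absolute continuity, or bound on \textsc{vc}-dimension is assumed.

In Section~\ref{sec:poisson} we prove that any bound on $\uD_f^\cC$ by a nondecreasing function of a Choquet divergence need only be checked for a Poisson process against a mixed Poisson process. For R\'enyi divergences of order $0\le\alpha<1$ we obtain an explicit bound, which is attained at every finite value when $\alpha\le 1/2$. At order $0$, where $f(t)=-\log t$, it reads
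\begin{equation}\label{eq:gumbel}
\lD_f^\cC\;\ge\;\sup_{0\le\theta<1}\bigl\{\theta\,(\uD_f^\cC+\gamma)-\log\Gamma(1-\theta)\bigr\}\;\ge\;\uD_f^\cC-\log(1+\uD_f^\cC)-1,
\end{equation}
with $\gamma$ Euler's constant. Thus for these orders all extensions agree up to a logarithm.

In Section~\ref{sec:stein} we determine the two Stein exponents and the Chernoff exponents for tests in $\cC^n$. For instance, for every $0<\varepsilon<1$,
\begin{equation}\label{eq:steinintro}
\lim_{n\to\infty}-\frac1n\log\inf_{\substack{E\in\cC^n\\ \mu^n(E)\ge1-\varepsilon}}\nu^n(E)
=\min\bigl\{\D_\kl(\zeta\Vert\nu):\zeta(A)\ge\mu(A)\text{ for all }A\in\cC\bigr\},
\end{equation}
the minimum being over probability measures. In Section~\ref{sec:unique} we deduce that for $0\le\alpha\le1$ all extensions of the R\'enyi divergence grow at the same rate on $\cC^n$, and that the projection is the only additive one. The Kullback--Leibler divergence is the boundary case. At $\alpha=1$ there is no bound like \eqref{eq:gumbel}, and for each $\alpha>1$ even the growth rates differ, already for quadrants on four points.

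Section~\ref{sec:cho} returns to the problem of Wang and Lim. An average of Choquet divergences has the properties they ask for, if we set aside two inequalities that involve the smallest atom of $\nu$. A solution whose total variation is the Kolmogorov--Smirnov divergence can have \eqref{eq:steinintro} as its Kullback--Leibler divergence if and only if $\cC$ is closed under unions up to sets of arbitrarily small measure.

Several of our ingredients are known. Radon--Nikodym derivatives over $\sigma$-lattices go back to Brunk \cite{Brunk} and Johansen \cite{Johansen}, and the Neyman--Pearson lemma for $2$-alternating capacities to Huber and Strassen \cite{HS}. These are the closest precedents, and they use both lattice operations. Variational formulas over restricted function classes appear in \cite{NWJ,LC}. The two Kullback--Leibler cases of $\uD_f^\cC$ are information projections \cite{Csiszar} and reverse information projections \cite{LRR}, and our duality theorem is of the kind proved in \cite{KS,LRR}. The exponential clocks of Lemma~\ref{lem:clock} are a rounding device for covering problems \cite{BNS}. They also underlie the strong functional representation lemma \cite{LEG}, which has a similar logarithmic loss. The scheme of squeezing divergences between a smallest and a largest extension comes from quantum information \cite{GT}, and Theorem~\ref{thm:unique} is modeled on the Hiai--Petz theorem \cite{HP}. Classes defined by axis-parallel sections are used in \cite{CD,HMS} for uniform estimation. The recent work on additivity and tensorization in \cite{MPST,CCY,AKVZ} concerns $\sigma$-algebras.

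\section{Notations and terminologies}

\subsection{Classes and measures}
Throughout, $\mu$ and $\nu$ are probability measures on a measurable space $(\Omega,\Sigma)$. A \emph{$\pi$-system} is a class $\cC\subseteq\Sigma$ that contains $\varnothing$ and $\Omega$ and is closed under finite intersections. It is a \emph{lattice} if it is also closed under finite unions. We write
\[
\KS^\cC(\mu\Vert\nu)\coloneqq\sup_{A\in\cC}\bigl(\mu(A)-\nu(A)\bigr),
\]
and we drop the argument $(\mu\Vert\nu)$ when it is clear. The product $\cC_1\boxtimes\dots\boxtimes\cC_n$ consists of the sets in $\Sigma_1\otimes\dots\otimes\Sigma_n$ whose sections in the $i$th coordinate all lie in $\cC_i$, for each $i$. It is a $\pi$-system and the operation is associative. Powers are denoted $\cC^n$, $\mu^n$, $\nu^n$.

\subsection{Functions}
We write $\mu(g)=\int g\,\d\mu$. For $g>0$ and real $p\ne0$ we put $\lVert g\rVert_{p,\nu}=\nu(g^p)^{1/p}$, and $\lVert g\rVert_{0,\nu}=\exp\nu(\log g)$. These means are nondecreasing in $p$. For a random variable we omit the measure. The letters $\xi,\xi_0,\xi_1,\dots$ denote standard exponential variables, independent of each other and of everything else.

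Let $\cF$ be the set of convex $f:(0,\infty)\to\mathbb{R}$ with $f(1)=0$. The limits $f(0)$ and $f'(\infty)=\lim_{t\to\infty}f(t)/t$ may be $+\infty$. The conjugate $f^*(y)=\sup_{t>0}(yt-f(t))$ is convex, nondecreasing, and finite for $y<f'(\infty)$. For $\rho\ge0$ with $\nu(\rho)\le1$, put
\[
J_f(\rho)\coloneqq\nu(f(\rho))+f'(\infty)\bigl(1-\nu(\rho)\bigr),\qquad \infty\cdot0=0.
\]
The standard divergence $\D_f(\mu\Vert\nu)$ is $J_f$ of the density of the absolutely continuous part of $\mu$. The subscripts $\mathrm{KL}$, $\mathrm{TV}$, $\mathrm{H}$ refer to $t\log t$, $\lvert t-1\rvert/2$, $(\sqrt t-1)^2$.

For $\alpha>0$, $\alpha\ne1$, the R\'enyi divergence of order $\alpha$ is
\begin{equation}\label{eq:renyi}
\R_\alpha\coloneqq\frac{\log\bigl(1+\alpha(\alpha-1)\D_{f_\alpha}\bigr)}{\alpha(\alpha-1)},\qquad f_\alpha(t)\coloneqq\frac{t^\alpha-1}{\alpha(\alpha-1)}.
\end{equation}
For $\alpha=0,1$ we put $\R_\alpha=\D_{f_\alpha}$ with $f_0(t)=-\log t$ and $f_1(t)=t\log t$. In this normalization, order $0$ is $\D_\kl(\nu\Vert\mu)$ and order $1$ is $\D_\kl(\mu\Vert\nu)$.

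\subsection{Tools}
We use the following standard results.
\begin{enumerate}[\upshape (T1)]
\item\label{T1} Consider convex subsets of $\{\rho\ge0:\nu(\rho)\le1\}$ that are closed under convergence in $\nu$-measure. Any family of them with the finite intersection property has a common point \cite[Theorem~3.1]{Zitkovic}.
\item\label{T2} If $F:[0,1]\times S\to\mathbb{R}$ is continuous and convex in the first variable and concave in the second, with $S$ convex, then $\sup_S\min_{[0,1]}F=\min_{[0,1]}\sup_SF$ \cite{Fan}.
\item\label{T3} If $X_1,X_2,\dots$ are independent copies of an integrable $X\ge0$, then by the Cram\'er--Chernoff theorem \cite{Chernoff,DZ},
\[
\bigl(\E\min\{X_1\cdots X_n,1\}\bigr)^{1/n}\to\min_{0\le\alpha\le1}\E\bigl[X^\alpha\1_{\{X>0\}}\bigr].
\]
\item\label{T4} For $a\ge0$, $b>0$, and $0<s\le1$, the function $t\mapsto(a+t^s)^{-b}$ is completely monotone, and is therefore the Laplace transform of a positive measure on $[0,\infty)$ \cite[Chapters~1 and 3]{SSV}.
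\end{enumerate}

\section{$f$-divergence over $\pi$-systems}\label{sec:def}

Fix $f\in\cF$. We call a function \emph{admissible} if it has the form
\begin{equation}\label{eq:adm}
g=c_0+\sum_{j=1}^mc_j\1_{A_j},\qquad A_j\in\cC,\quad c_1,\dots,c_m>0,\quad c_0+\dots+c_m<f'(\infty),
\end{equation}
and \emph{nested} if in addition $A_1\supseteq\dots\supseteq A_m$. For nested $g$, the superlevel sets of both $g$ and $f^*(g)$ lie in $\cC$. So $\mu(g)$ and $\nu(f^*(g))$ are Choquet integrals with respect to the capacities $\mu\vert_\cC$ and $\nu\vert_\cC$. Explicitly, with $y_j=c_0+\dots+c_j$,
\begin{equation}\label{eq:choq}
\mu(g)-\nu(f^*(g))=c_0-f^*(c_0)+\sum_{j=1}^m\Bigl[c_j\,\mu(A_j)-\bigl(f^*(y_j)-f^*(y_{j-1})\bigr)\nu(A_j)\Bigr].
\end{equation}
A \emph{subdensity} is a measurable $\rho\ge0$ such that
\begin{equation}\label{eq:sub}
\int_{A^{\mathsf c}}\rho\,\d\nu\le\mu(A^{\mathsf c})\quad\text{for all }A\in\cC.
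\end{equation}
Taking $A=\varnothing$ shows that $\nu(\rho)\le1$. When $\nu(\rho)=1$, condition \eqref{eq:sub} says that the probability measure $\rho\,\d\nu$ dominates $\mu$ on $\cC$.

\begin{definition}[Choquet and projected divergences]
The \emph{Choquet divergence} and the \emph{projected divergence} over $\cC$ are
\[
\lD_f^\cC(\mu\Vert\nu)\coloneqq\sup_{g\text{ nested}}\bigl\{\mu(g)-\nu(f^*(g))\bigr\},\qquad
\uD_f^\cC(\mu\Vert\nu)\coloneqq\inf_{\rho\text{ subdensity}}J_f(\rho).
\]
We define $\lR_\alpha^\cC$ and $\uR_\alpha^\cC$ from them as $\R_\alpha$ is defined from $\D_{f_\alpha}$.
\end{definition}

Constant functions $g$ show that $\lD_f^\cC\ge0$. Note that $\uR_1^\cC$ is the right side of \eqref{eq:steinintro}. The next result shows that the two definitions differ only in whether the sets $A_j$ have to be nested.

\begin{theorem}[Duality]\label{thm:dual}
The infimum defining $\uD_f^\cC$ is attained, and
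\[
\uD_f^\cC(\mu\Vert\nu)=\sup_{g\text{ admissible}}\bigl\{\mu(g)-\nu(f^*(g))\bigr\}.
\]
\end{theorem}

\begin{proof}
Call the supremum $d$. Write an admissible $g$ as $c-\sum_jc_j\1_{A_j^{\mathsf c}}$ with $c<f'(\infty)$. If $\rho$ is a subdensity, then $\nu(g\rho)\ge\mu(g)-c(1-\nu(\rho))$. Since $f(\rho)\ge g\rho-f^*(g)$, we get $J_f(\rho)\ge d$. It remains to find a subdensity with $J_f(\rho)\le d$ when $d<\infty$.

For a finite family $\mathcal{A}=\{A_1,\dots,A_m\}\subseteq\cC$, let $S_{\mathcal A}$ be the set of $\rho\ge0$ with $\nu(\rho)\le1$ and $J_f(\rho)\le d$ that satisfy \eqref{eq:sub} for $A\in\mathcal A$. We claim that it is nonempty. Consider the finite-dimensional problem of minimizing $\nu(f(\rho))+f'(\infty)\delta$ over $\delta\ge0$ and $\sigma(\mathcal A)$-measurable $\rho\ge0$, modulo $\nu$-null sets, subject to
\[
\nu(\rho)+\delta=1+u_0,\qquad\int_{A_j^{\mathsf c}}\rho\,\d\nu\le\mu(A_j^{\mathsf c})+u_j,\quad j=1,\dots,m.
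\]
The objective is convex and lower semicontinuous, and the feasible points are bounded when $u$ is bounded. So the value is a proper lower semicontinuous convex function of $u$, attained whenever it is finite. By biconjugation, the value at $u=0$ equals that of the Lagrange dual. The latter is the supremum of $\mu(g)-\nu(f^*(g))$ over $g=c-\sum_jc_j\1_{A_j^{\mathsf c}}$ with $c_j\ge0$ and real $c\le f'(\infty)$. Replacing $g$ by $g-\varepsilon$ makes it admissible and loses at most $\varepsilon$, as $f^*$ is nondecreasing. Hence the value is at most $d$, which proves the claim.

Each $S_{\mathcal A}$ is convex. It is also closed under convergence in measure. The linear constraints pass to the limit by Fatou's lemma. If $f'(\infty)<\infty$, then $J_f(\rho)=\nu(\tilde f(\rho))$ with $\tilde f(t)=f(t)+f'(\infty)(1-t)=o(t)$. The negative parts of $\tilde f(\rho)$ are then uniformly integrable and Fatou's lemma applies again. If $f'(\infty)=\infty$, then $f$ is bounded below, and $J_f(\rho)\le d$ forces $\nu(\rho)=1$ and the uniform integrability of $S_{\mathcal A}$. So both $\nu(\rho)=1$ and $\nu(f(\rho))\le d$ pass to the limit. By \ref{T1}, the sets $S_{\mathcal A}$ have a common point.
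\end{proof}

Let $K(\cC)$ be the cone of functions
\begin{equation}\label{eq:K}
G=b_0+\sum_{j=1}^mb_j\1_{A_j^{\mathsf c}},\qquad A_j\in\cC,\quad b_0,\dots,b_m>0.
\end{equation}
Again $G$ is \emph{nested} if the sets $A_j$ are.

\begin{corollary}\label{cor:dual}
Let $0\le\alpha<1$ and $s=\alpha/(1-\alpha)$. Then
\begin{equation}\label{eq:dualR}
(1-\alpha)\uR_\alpha^\cC=\sup_{G\in K(\cC)}\log\frac{\lVert G\rVert_{-s,\nu}}{\mu(G)},\qquad
\uR_1^\cC=\sup_{G\in K(\cC)}\bigl\{-\mu(G)-\log\nu(e^{-G})\bigr\}.
\end{equation}
The same formulas with $G$ nested give $\lR_\alpha^\cC$ and $\lR_1^\cC$.
\end{corollary}

\begin{proof}
For $\alpha<1$ we have $f_\alpha'(\infty)=0$, so the admissible functions are the $-G$ with $G\in K(\cC)$. For $0<\alpha<1$, we have $\sup_t(t^\alpha-\alpha tG)=(1-\alpha)G^{-s}$. So Theorem~\ref{thm:dual} gives
\begin{equation}\label{eq:aff}
e^{-\alpha(1-\alpha)\uR_\alpha^\cC}=\max_{\rho\text{ subdensity}}\nu(\rho^\alpha)=\inf_{G}\bigl\{\alpha\mu(G)+(1-\alpha)\nu(G^{-s})\bigr\}.
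\end{equation}
For $\alpha=0$ it gives $\uR_0^\cC=\sup_G\{1-\mu(G)+\nu(\log G)\}$. In both cases, optimize over positive multiples of $G$. For $\alpha=1$, write $g=c-G$ and optimize over $c\in\mathbb R$. All these operations preserve nestedness.
\end{proof}

A third divergence will be useful. It restricts the integral representation of $\D_f$ \cite{LV} to a class of tests, an idea found in \cite{GLS} and, for quantum states, in \cite{HT,HMT}. Put
\begin{equation}\label{eq:L}
\omega(t)\coloneqq\sup_{A\in\cC}\bigl(\mu(A)-t\nu(A)\bigr),\qquad
\LD_f^\cC(\mu\Vert\nu)\coloneqq\int_{(0,\infty)}\bigl(\omega(t)-(1-t)_+\bigr)\,f''(\d t).
\end{equation}
On $[0,\infty)$ the function $\omega$ is convex, nonincreasing, nonnegative, and $1$-Lipschitz, with $\omega(0)=1$. So there is a random variable $Y\ge0$ with $\PP(Y>t)=-\omega'(t+)$. With $\delta=\omega(\infty)=1-\E Y$, Taylor's formula for $f$ at $1$ gives
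\begin{equation}\label{eq:Y}
\omega(t)=\E(Y-t)_++\delta,\qquad\LD_f^\cC=\E f(Y)+f'(\infty)\delta.
\end{equation}

Data processing takes the following form for $\pi$-systems.

\begin{definition}[Simulation]
A triple $(\cC,\mu,\nu)$ \emph{simulates} $(\cC',\mu',\nu')$ if there is a map $\Phi:\cC'\to\cC$ such that $\Phi(\Omega')=\Omega$ and, for all $A,B\in\cC'$,
\[
\Phi(A\cap B)=\Phi(A)\cap\Phi(B),\qquad\mu(\Phi(A))\ge\mu'(A),\qquad\nu(\Phi(A))\le\nu'(A).
\]
A function of triples is \emph{monotone} if its value at any triple is at least its value at every triple simulated by it.
\end{definition}

In words, each test is replaced by one with no larger errors, compatibly with conjunctions. Passing to a subsystem and pushing forward by a measurable map that pulls $\cC'$ back into $\cC$ are special cases.

\begin{proposition}[Comparison]\label{prop:comp}
The divergences $\lD_f$ and $\LD_f$ are monotone, and
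\[
\lD_f^\cC\le\LD_f^\cC\le\uD_f^\cC\le\D_f.
\]
The first three coincide if $\cC$ is a lattice. Their common value is $\D_f$ if $\cC=\Sigma$, and it is \eqref{eq:WL} if $\cC=\mathcal R$, $\mu\ll\nu$, and $\d\mu/\d\nu\in L^2(\nu)$.
\end{proposition}

\begin{proof}
Monotonicity is clear from \eqref{eq:choq} and \eqref{eq:L}, since $\Phi$ preserves inclusions. If $\cC=\Sigma$, then $Y$ has the law of the density of the absolutely continuous part of $\mu$, so $\LD_f^\Sigma=\D_f$. That density is a subdensity for every $\cC$, so $\uD_f^\cC\le\D_f$.

Let $g$ be nested and $c=c_0+\dots+c_m$. By the layer cake formula and \eqref{eq:Y},
\begin{align*}
\mu(g)-\nu(f^*(g))&\le c_0-f^*(c_0)+\int_{c_0}^c\omega\bigl((f^*)'(y)\bigr)\,\d y\\
&=\E\max_{c_0\le y\le c}\bigl(Yy-f^*(y)\bigr)+c\delta\le\LD_f^\cC.
\end{align*}
Next, given a subdensity $\rho$, adjoin a point $*$ to $\Omega$ and put
\begin{equation}\label{eq:star}
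\zeta\coloneqq\rho\,\d\nu+(1-\nu(\rho))\,\delta_*,\qquad\Phi(A)\coloneqq A\cup\{*\}.
\end{equation}
By \eqref{eq:sub}, the pair $(\zeta,\nu)$ with the full $\sigma$-algebra simulates $(\cC,\mu,\nu)$. So $\LD_f^\cC\le\D_f(\zeta\Vert\nu)=J_f(\rho)$.

If $\cC$ is a lattice, the superlevel sets of an admissible function lie in $\cC$. So it can be rewritten in nested form, and $\lD_f^\cC=\uD_f^\cC$ by Theorem~\ref{thm:dual}. Finally, the projection $\rho_*$ in \eqref{eq:WL} satisfies $\int_A\rho_*\,\d\nu\ge\mu(A)$ for all rays, with equality on its own superlevel sets \cite[Theorem~3.9 and Corollary~3.13]{WL}. Hence $\omega(t)=\nu((\rho_*-t)_+)$ and $Y$ has the law of $\rho_*$.
\end{proof}

\begin{definition}[Extension]\label{def:ext}
An \emph{extension} of $\D_f$ is a monotone function of triples that takes the common value in Proposition~\ref{prop:comp} whenever $\cC=\Sigma$ or $\cC$ is a finite chain. Extensions of $\R_\alpha$ are defined in the same way.
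\end{definition}

\begin{corollary}\label{cor:sandwich}
Every extension of $\D_f$ lies between $\lD_f$ and $\uD_f$. Every extension of $\R_\alpha$ lies between $\lR_\alpha$ and $\uR_\alpha$.
\end{corollary}

\begin{proof}
A triple simulates its restriction to each finite chain, which gives the lower bound. It is simulated by each pair \eqref{eq:star}, which gives the upper bound.
\end{proof}

\section{Poisson processes are extremal}\label{sec:poisson}

We now bound the projected divergence by the Choquet divergence. Closure under intersections enters through the following lemma, which turns a linear combination of sets into a random chain.

\begin{lemma}[Exponential clocks]\label{lem:clock}
For every $G\in K(\cC)$ there is a random simple function $T:\Omega\to(0,\infty)$ such that the sets $E_t\coloneqq\{T>t\}$ all belong to $\cC$ and
\[
\PP(x\in E_t)=e^{-tG(x)}\quad\text{for all }x\in\Omega,\ t\ge0.
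\]
In particular, if $\mu(G)=1$, then
\begin{equation}\label{eq:clock}
\E\,\mu(E_t)\ge e^{-t},\qquad\E\,\nu(E_t)=\nu(e^{-tG}).
\end{equation}
\end{lemma}

\begin{proof}
Write $G$ as in \eqref{eq:K}, put $A_0=\varnothing$, and let $T(x)=\min\{\xi_j/b_j:x\notin A_j\}$. Then $T(x)$ is exponential with rate $G(x)$, and $E_t$ is the intersection of those $A_j$ for which $\xi_j\le tb_j$. Fubini's theorem and Jensen's inequality give \eqref{eq:clock}.
\end{proof}

On the space of locally finite subsets of $[0,\infty)$, let $\cV$ consist of $\varnothing$ and the void events $V_B=\{\text{no point lies in }B\}$, with $B$ bounded and Borel. It is a $\pi$-system, as $V_B\cap V_{B'}=V_{B\cup B'}$. For a random variable $Z>0$, let $P_Z$ be the law of a Poisson process with random constant intensity $Z$, so that $P_Z(V_B)=\E e^{-Z\lvert B\rvert}$. We record two facts.
\begin{enumerate}[\upshape (P1)]
\item\label{P1} If $A_1\supseteq\dots\supseteq A_m$ are in $\cV$, there are $0\le t_1\le\dots\le t_m\le\infty$ such that $P_Z(A_j)=\PP(\xi/Z>t_j)$ for every $Z$. So under $P_Z$ a nested function has the law of $\varphi(\xi/Z)$, for a step function $\varphi$ that does not depend on $Z$.
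\item\label{P2} Let $N_k$ be $1/k$ times the number of occupied intervals among $[(j-1)/k,j/k)$, $j=1,\dots,k^2$. It is a positive combination of indicators of complements of void events, and $P_1(N_k)\le1$. Given $Z$, it has mean $k(1-e^{-Z/k})$ and variance at most $Z/k$. So $N_k\to Z$ in probability.
\end{enumerate}

\begin{theorem}[Reduction to Poisson processes]\label{thm:poisson}
Let $f\in\cF$ and $r<\uD_f^\cC(\mu\Vert\nu)$. There is a random variable $Z>0$ with finitely many values such that
\[
\uD_f^\cV(P_1\Vert P_Z)>r\qquad\text{and}\qquad\lD_{\tilde f}^\cV(P_1\Vert P_Z)\le\lD_{\tilde f}^\cC(\mu\Vert\nu)\quad\text{for every }\tilde f\in\cF.
\]
Hence an inequality $\uD_f\le\psi(\lD_{\tilde f})$ with $\psi$ nondecreasing holds for all triples if and only if it holds for the triples $(\cV,P_1,P_Z)$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:dual}, some admissible $g$ has $\mu(g)-\nu(f^*(g))>r$. As the last inequality in \eqref{eq:adm} is strict, we can write $g=c-bG$ with $c<f'(\infty)$, $b>0$, $G\in K(\cC)$, and $\mu(G)=1$. Let $Z$ have the law of $G$ under $\nu$. The functions $c-bN_k$ are admissible for $\cV$, and $f^*(c-bN_k)\le f^*(c)$. So \ref{P2} and Fatou's lemma give
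\[
\uD_f^\cV(P_1\Vert P_Z)\ge c-b-\E f^*(c-bZ)=\mu(g)-\nu(f^*(g))>r.
\]
Now take a function over $\cV$ that is nested and admissible for $\tilde f$, with $t_j$ as in \ref{P1}. Replace its sets $A_j$ by the sets $E_{t_j}$ of Lemma~\ref{lem:clock}, where $E_\infty=\varnothing$. This gives a random nested function over $\cC$. By \eqref{eq:clock}, $\E\mu(E_{t_j})\ge P_1(A_j)$ and $\E\nu(E_{t_j})=P_Z(A_j)$. So the replacement does not decrease \eqref{eq:choq} in expectation, and the second inequality follows.
\end{proof}

For R\'enyi divergences the comparison can be made explicit. For $s\ge0$ and $0\le\theta<1$, put
\[
h_\theta(t)\coloneqq\begin{cases}(1-\theta+\theta t^s)^{-1/s}&s>0,\\ t^{-\theta}&s=0,\end{cases}
\qquad
\kappa_s\coloneqq\lVert\xi\rVert_s=\begin{cases}\Gamma(1+s)^{1/s}&s>0,\\ e^{-\gamma}&s=0.\end{cases}
\]
The function $h_\theta$ is chosen so that $\lVert h_\theta(X)\rVert_{-s}=h_\theta(\lVert X\rVert_s)$ for a positive random variable $X$. Define
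\[
\psi_\theta(w)\coloneqq\log\frac{h_\theta(\kappa_se^{-w})}{\E h_\theta(\xi)},\qquad\Psi_s(w)\coloneqq\sup_{0\le\theta<1}\psi_\theta(w),\qquad\Psi_s(\infty)\coloneqq\infty.
\]

\begin{theorem}[Sharp comparison]\label{thm:sharp}
Let $0\le\alpha<1$ and $s=\alpha/(1-\alpha)$.
\begin{enumerate}[\upshape (i)]
\item\label{it:log} There is a constant $C_s$ such that $\Psi_s(w)\ge w-\log(2+w)-C_s$ for all $w\in[0,\infty)$.
\item\label{it:ineq} For every $\pi$-system $\cC$ and all $\mu,\nu$,
\begin{equation}\label{eq:sharp}
(1-\alpha)\lR_\alpha^\cC(\mu\Vert\nu)\ge\Psi_s\bigl((1-\alpha)\uR_\alpha^\cC(\mu\Vert\nu)\bigr).
\end{equation}
\item\label{it:eq} If $\alpha\le1/2$, then for every $w\in[0,\infty)$ there is a triple $(\cV,P_1,P_Z)$ with $(1-\alpha)\uR_\alpha^\cV=w$ for which \eqref{eq:sharp} is an equality.
\end{enumerate}
\end{theorem}

\begin{proof}
\ref{it:log} For $s>0$, take $\theta=1/(1+e^{-sw})$, so that $h_\theta(t)$ is proportional to $(e^{-sw}+t^s)^{-1/s}$. This function equals $e^w(1+\kappa_s^s)^{-1/s}$ at $t=\kappa_se^{-w}$. Its mean at $t=\xi$ is at most $\E\min\{e^w,1/\xi\}\le2+w$. For $s=0$ we have $\psi_\theta(w)=\theta(w+\gamma)-\log\Gamma(1-\theta)$. Taking $\theta=w/(1+w)$ and using $\Gamma(x)\le1/x$ on $(0,1]$ gives $\Psi_0(w)\ge w-1-\log(1+w)$.

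\ref{it:ineq} Put $M=\exp((1-\alpha)\lR_\alpha^\cC)$, which we may assume finite. Let $G\in K(\cC)$ with $\mu(G)=1$, and let $T$ be given by Lemma~\ref{lem:clock}. As $h_\theta$ is positive and nonincreasing, each realization of $H=h_\theta(T)$ is a nested element of $K(\cC)$. By Corollary~\ref{cor:dual}, $\lVert H\rVert_{-s,\nu}\le M\mu(H)$. Taking the mean of order $-s$ over the clocks,
\[
\lVert H\rVert_{-s,\PP\otimes\nu}\le M\lVert\mu(H)\rVert_{-s,\PP}\le M\,\E\mu(H).
\]
By \eqref{eq:clock}, the law of $T$ under $\PP\otimes\mu$ stochastically dominates that of $\xi$. So $\E\mu(H)\le\E h_\theta(\xi)$. Under $\PP\otimes\nu$, $T$ has the law of $\xi/G$. So the left side equals $h_\theta(\kappa_s/\lVert G\rVert_{-s,\nu})$. Hence
\[
\log M\ge\psi_\theta\bigl(\log\lVert G\rVert_{-s,\nu}\bigr).
\]
Take suprema over $\theta$ and $G$ and use \eqref{eq:dualR}. By \ref{it:log}, this also shows that $\uR_\alpha^\cC$ is finite.

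\ref{it:eq} For $w=0$ take $Z=1$. Otherwise fix $0<\theta<1$, write $h=h_\theta$, and consider the probability density
\[
q(t)=\frac{h(t)^{1+s}e^{-t}}{I_\theta},\qquad I_\theta=\E h(\xi)^{1+s}.
\]
Since $s\le1$, \ref{T4} shows that $q(t)=\int_{[1,\infty)}ze^{-zt}\,\pi(\d z)$ for a positive measure $\pi$. Integrating in $t$ shows that $\pi$ has mass one. So $q$ is the density of $\xi/Z$ with $Z\sim\pi$. Define $w=\log\lVert Z\rVert_{-s}$, or equivalently $\lVert\xi/Z\rVert_s=\kappa_se^{-w}$.

We first bound the Choquet divergence from above. Let $\lambda$ be the probability density proportional to $h(t)e^{-t}$, and hence to $h^{-s}q$. For a positive step function $\varphi$,
\[
\lVert\varphi\rVert_{-s,q}=\lVert h\rVert_{-s,q}\,\lVert\varphi/h\rVert_{-s,\lambda}\le\lVert h\rVert_{-s,q}\,\lambda(\varphi/h)=h(\kappa_se^{-w})\,\frac{\E\varphi(\xi)}{\E h(\xi)}.
\]
By \ref{P1} and Corollary~\ref{cor:dual}, $(1-\alpha)\lR_\alpha^\cV\le\psi_\theta(w)$.

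Next put $W=(1-\alpha)\uR_\alpha^\cV$ and use $G=\varepsilon+N_k$ in \eqref{eq:dualR}. By \ref{P2} and Fatou's lemma, $W\ge w-\log(1+\varepsilon)$ for all $\varepsilon>0$, so $W\ge w$. By \ref{it:ineq}, $W$ is finite and
\[
\psi_\theta(W)\le\Psi_s(W)\le(1-\alpha)\lR_\alpha^\cV\le\psi_\theta(w).
\]
Since $\psi_\theta$ is strictly increasing, $W=w$ and equality holds throughout.

It remains to see that $w$ takes every positive value. By dominated convergence it is continuous in $\theta$ and tends to $0$ as $\theta\to0$. As $\theta\to1$ we have $h_\theta(t)\to1/t$, so $I_\theta\to\infty$. Since $h_\theta(t)\le\max\{1,1/t\}$, for every $0<\eta<1$,
\[
\kappa_se^{-w}\le\int_0^\infty tq(t)\,\d t\le\eta+\eta^{-1-s}/I_\theta.
\]
Hence $w\to\infty$.
\end{proof}

The case $\alpha=0$ is \eqref{eq:gumbel}. For $\alpha=1/2$, let $\underline Q=\exp(-\lR_{1/2}^\cC/4)$ and $\overline Q=\exp(-\uR_{1/2}^\cC/4)$ be the two Hellinger affinities. Then
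\[
\overline Q^{\,2}\le\underline Q^2\le\inf_{a>0}\,\bigl(a+\overline Q^{\,2}\bigr)\int_0^\infty\frac{e^{-t}}{a+t}\,\d t,
\]
and neither side can be improved. The next example shows that both hypotheses of \eqref{eq:sharp} are needed.

\begin{example}\label{ex:fail}
For $\alpha=1$, take $Z=1+\varepsilon$. By \ref{P1}, $\lR_1^\cV(P_1\Vert P_Z)$ is at most the Kullback--Leibler divergence between the laws of $\xi$ and $\xi/Z$, namely $\varepsilon-\log(1+\varepsilon)$. But $G=1+bN_k$ in \eqref{eq:dualR} gives $\uR_1^\cV\ge b\varepsilon$ for every $b>0$, so $\uR_1^\cV=\infty$.

Now let $\mu,\nu$ be uniform on disjoint sets of $N$ points, and apply our definitions to the class consisting of $\varnothing$, $\Omega$, and the complements of singletons. This is not a $\pi$-system for $N\ge2$. The only subdensity is $0$, so $\overline Q=0$, whereas $\underline Q=\sqrt{1-1/N}$.
\end{example}

Lemma~\ref{lem:clock} also shows that for bounded divergences the Glivenko--Cantelli theorem holds for every extension at once.

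\begin{corollary}\label{cor:GC}
If $f(0)+f'(\infty)<\infty$, then $\uD_f^\cC\le\bigl(f(0)+f'(\infty)\bigr)\sqrt{2\,\KS^\cC}$. In particular, if the empirical measures $\nu_n$ converge to $\nu$ uniformly on $\cC$, then every extension of $\D_f$ tends to zero at $(\cC,\nu_n,\nu)$ and at $(\cC,\nu,\nu_n)$.
\end{corollary}

\begin{proof}
By convexity, $f(t)+f'(\infty)(1-t)\le(f(0)+f'(\infty))(1-t)_+$. So we may assume $f(t)=(1-t)_+$, for which Theorem~\ref{thm:dual} gives $\uD_f^\cC=\sup_{G\in K(\cC)}\{\nu(\min\{G,1\})-\mu(G)\}$. By Lemma~\ref{lem:clock}, for $t\ge0$,
\[
\KS^\cC\ge\nu(1-e^{-tG})-\mu(1-e^{-tG})\ge(1-e^{-t})\,\nu(\min\{G,1\})-t\mu(G).
\]
Since $1-e^{-t}\ge t-t^2/2$, we get $\KS^\cC\ge t\,\uD_f^\cC-t^2/2$. Take $t=\uD_f^\cC$.
\end{proof}

\section{Chernoff--Stein theorem over $\pi$-systems}\label{sec:stein}

A test accepts $\mu$ on a set $E$, and its two errors are $\mu(E^{\mathsf c})$ and $\nu(E)$. Subdensities bound these errors from below and the clocks bound them from above. We begin by showing that both sides of Theorem~\ref{thm:dual} are compatible with products.

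\begin{lemma}\label{lem:fubini}
Let $\zeta_i,\mu_i$ be finite measures with $\zeta_i(A^{\mathsf c})\le\mu_i(A^{\mathsf c})$ for all $A\in\cC_i$, $i=1,\dots,n$. Then $(\bigotimes_i\zeta_i)(E^{\mathsf c})\le(\bigotimes_i\mu_i)(E^{\mathsf c})$ for all $E\in\cC_1\boxtimes\dots\boxtimes\cC_n$.
\end{lemma}

\begin{proof}
Replace one factor at a time, integrating first in that coordinate.
\end{proof}

\begin{proposition}[Additivity]\label{prop:add}
For $0\le\alpha\le1$,
\[
\uR_\alpha^{\cC_1\boxtimes\cC_2}(\mu_1\otimes\mu_2\Vert\nu_1\otimes\nu_2)=\uR_\alpha^{\cC_1}(\mu_1\Vert\nu_1)+\uR_\alpha^{\cC_2}(\mu_2\Vert\nu_2).
\]
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:fubini}, the product $\rho_1(x_1)\rho_2(x_2)$ of two optimal subdensities is a subdensity. So the left side is at most the right. For $A\in\cC_1$ and $B\in\cC_2$, the complement of $A^{\mathsf c}\times B^{\mathsf c}$ lies in $\cC_1\boxtimes\cC_2$. So if $G_i\in K(\cC_i)$, then both $G_1(x_1)G_2(x_2)$ and $G_1(x_1)+G_2(x_2)$ lie in $K(\cC_1\boxtimes\cC_2)$. Using the product in \eqref{eq:dualR} for $\alpha<1$, and the sum for $\alpha=1$, gives the reverse inequality.
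\end{proof}

\begin{proposition}[Chernoff bound]\label{prop:chernoff}
Let $u,v>0$ and $0<\alpha<1$. For every subdensity $\rho$,
\begin{equation}\label{eq:chernoff}
\nu\bigl(\min\{u\rho,v\}\bigr)\le\inf_{E\in\cC}\bigl\{u\mu(E^{\mathsf c})+v\nu(E)\bigr\}\le\frac{e^{-\alpha}}{1-\alpha}\,u^\alpha v^{1-\alpha}e^{-\alpha(1-\alpha)\uR_\alpha^\cC}.
\end{equation}
\end{proposition}

\begin{proof}
The first inequality is immediate from \eqref{eq:sub}. For the second, let $s=\alpha/(1-\alpha)$ and $G\in K(\cC)$ with $\mu(G)=1$. By \eqref{eq:clock} and $e^{-x}\le(s/e)^sx^{-s}$,
\[
\E\bigl[u\mu(E_t^{\mathsf c})+v\nu(E_t)\bigr]\le ut+v(s/e)^s\,\nu(G^{-s})\,t^{-s}.
\]
The minimum of $xt+yt^{-s}$ over $t>0$ is $(x/\alpha)^\alpha(y/(1-\alpha))^{1-\alpha}$. So the minimum of the right side is $\frac{e^{-\alpha}}{1-\alpha}u^\alpha v^{1-\alpha}\lVert G\rVert_{-s,\nu}^{-\alpha}$. Now optimize over $G$ using \eqref{eq:dualR}.
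\end{proof}

We can now prove the theorem named in the title.

\begin{theorem}[Chernoff--Stein theorem for $\pi$-systems]\label{thm:stein}
Let $\cC$ be any $\pi$-system, $\mu,\nu$ any probability measures, $0<\varepsilon<1$, and $a,b\in\mathbb R$. Then, with all infima on the left taken over $E\in\cC^n$ and with infinite limits allowed,
\begin{align}
\lim_{n\to\infty}-\frac1n\log\inf\bigl\{\nu^n(E):\mu^n(E^{\mathsf c})\le\varepsilon\bigr\}&=\uR_1^\cC(\mu\Vert\nu),\label{eq:s1}\\
\lim_{n\to\infty}-\frac1n\log\inf\bigl\{\mu^n(E^{\mathsf c}):\nu^n(E)\le\varepsilon\bigr\}&=\uR_0^\cC(\mu\Vert\nu),\label{eq:s0}\\
\lim_{n\to\infty}\frac1n\log\inf\bigl\{e^{na}\mu^n(E^{\mathsf c})+e^{nb}\nu^n(E)\bigr\}&=\inf_{0<\alpha<1}\bigl\{\alpha a+(1-\alpha)b-\alpha(1-\alpha)\uR_\alpha^\cC\bigr\}.\label{eq:sc}
\end{align}
\end{theorem}

\begin{proof}
We proceed in three steps.

\textsc{Step (i): Proof of \eqref{eq:sc}.} Apply \eqref{eq:chernoff} to $\cC^n$ with $u=e^{na}$ and $v=e^{nb}$. By Proposition~\ref{prop:add}, the limit superior is at most the right side of \eqref{eq:sc}. For a subdensity $\rho$ over $\cC$ and $0\le\alpha\le1$, put
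\[
F(\alpha,\rho)=e^{\alpha a+(1-\alpha)b}\int_{\{\rho>0\}}\rho^\alpha\,\d\nu.
\]
By Lemma~\ref{lem:fubini}, $\rho^{\otimes n}$ is a subdensity over $\cC^n$. By \eqref{eq:chernoff} and \ref{T3}, the limit inferior is at least $\log\sup_\rho\min_\alpha F$. The function $F$ is continuous and convex in $\alpha$ and concave in $\rho$. By \ref{T2}, this lower bound equals $\log\min_\alpha\sup_\rho F$. The function $\sup_\rho F$ is finite, convex, and lower semicontinuous on $[0,1]$, hence continuous. So its minimum is its infimum over $(0,1)$, where it is given by \eqref{eq:aff}.

\textsc{Step (ii): Attainability in \eqref{eq:s1} and \eqref{eq:s0}.} For $G\in K(\cC)$, use $1+G/s$ in \eqref{eq:dualR}. Since $1/(1-\alpha)=1+s$,
\[
\uR_\alpha^\cC\ge-\frac{1+s}{s}\log\nu\bigl((1+G/s)^{-s}\bigr)-(1+s)\log\bigl(1+\mu(G)/s\bigr).
\]
As $\alpha\to1$, the right side tends to $-\log\nu(e^{-G})-\mu(G)$. Hence $\liminf_{\alpha\uparrow1}\uR_\alpha^\cC\ge\uR_1^\cC$. Using a fixed $G$ shows likewise that $\liminf_{\alpha\downarrow0}\uR_\alpha^\cC\ge\uR_0^\cC$.

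If $b<\uR_1^\cC$, then $b<\alpha\uR_\alpha^\cC$ for some $\alpha\in(0,1)$, and the right side of \eqref{eq:sc} is negative for $a=0$. So for large $n$ there is an $E\in\cC^n$ with $\mu^n(E^{\mathsf c})\le\varepsilon$ and $\nu^n(E)\le e^{-nb}$. If $a<\uR_0^\cC$, then the right side is negative for $b=0$. So for large $n$ there is an $E\in\cC^n$ with $\nu^n(E)\le\varepsilon$ and $\mu^n(E^{\mathsf c})\le e^{-na}$.

\textsc{Step (iii): Optimality in \eqref{eq:s1} and \eqref{eq:s0}.} Let $\uR_1^\cC<r<\infty$, let $\rho$ attain $\uR_1^\cC$, and put $\zeta=\rho\,\d\nu$, a probability measure. If $E\in\cC^n$ and $\mu^n(E^{\mathsf c})\le\varepsilon$, then $\zeta^n(E)\ge1-\varepsilon$ by Lemma~\ref{lem:fubini}. By the law of large numbers,
\[
\nu^n(E)\ge e^{-nr}\zeta^n\bigl(E\cap\{\rho^{\otimes n}\le e^{nr}\}\bigr)\ge e^{-nr}(1-\varepsilon-o(1)).
\]
Similarly, let $\uR_0^\cC<r<\infty$ and let $\rho$ attain $\uR_0^\cC=-\nu(\log\rho)$. If $E\in\cC^n$ and $\nu^n(E)\le\varepsilon$, then
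\[
\mu^n(E^{\mathsf c})\ge\int_{E^{\mathsf c}}\rho^{\otimes n}\,\d\nu^n\ge e^{-nr}(1-\varepsilon-o(1)).\qedhere
\]
\end{proof}

For observations that are not identically distributed, we obtain a finite-sample form of Kakutani's criterion \cite{Kakutani}.

\begin{corollary}[Kakutani criterion]\label{cor:kak}
Let $(\cC_i,\mu_i,\nu_i)$, $i\ge1$, be any triples. Put $\Lambda_n=\sum_{i\le n}\uR_{1/2}^{\cC_i}(\mu_i\Vert\nu_i)$, and let $e_n$ be the infimum of the sum of the two errors over tests in $\cC_1\boxtimes\dots\boxtimes\cC_n$ between the product measures. Then
\[
\tfrac12e^{-\Lambda_n/2}\le e_n\le2e^{-1/2}e^{-\Lambda_n/4}.
\]
In particular, $e_n\to0$ if and only if $\Lambda_n\to\infty$.
\end{corollary}

\begin{proof}
Use Proposition~\ref{prop:add} and \eqref{eq:chernoff} with $u=v=1$ and $\alpha=1/2$. For the lower bound, use also \eqref{eq:aff} and the Cauchy--Schwarz inequality $\nu(\sqrt\rho)^2\le2\nu(\min\{\rho,1\})$.
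\end{proof}

\begin{example}
For closed lower orthants in $\mathbb R^k$, the exponent \eqref{eq:s1} is the least value of $\D_\kl(\zeta\Vert\nu)$ over laws whose distribution function is everywhere at least that of $\mu$.

For intervals in $\mathbb R$, a probability measure that dominates $\mu$ must equal $\mu$. So acceptance regions that meet each axis-parallel line in an interval attain the unrestricted Stein exponent $\D_\kl(\mu\Vert\nu)$, however much the likelihood ratio oscillates. The Chernoff exponent behaves differently. Let $\nu$ be uniform on $[0,1]$ and let $\mu$ have density $1+\frac12\sin(2\pi kx)$. The exponent \eqref{eq:s1} does not depend on $k$. By Corollaries~\ref{cor:GC} and \ref{cor:kak}, the decay rate of the sum of the two errors tends to zero as $k\to\infty$.
\end{example}

\section{Uniqueness of R\'enyi divergence over $\pi$-systems}\label{sec:unique}

We now complete the answer to Question~\ref{ques}.

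\begin{theorem}[Uniqueness]\label{thm:unique}
Let $0\le\alpha\le1$ and let $\mathbf R$ be any extension of $\R_\alpha$ in the sense of Definition~\ref{def:ext}. Then for every triple,
\begin{equation}\label{eq:reg}
\lim_{n\to\infty}\frac1n\mathbf R^{\cC^n}(\mu^n\Vert\nu^n)=\uR_\alpha^\cC(\mu\Vert\nu).
\end{equation}
Moreover, $\uR_\alpha$ is an extension, and it is the only one that is additive under $\boxtimes$.
\end{theorem}

\begin{proof}
By Corollary~\ref{cor:sandwich} and Proposition~\ref{prop:add}, \eqref{eq:reg} will follow once we show $\liminf_n\frac1n\lR_\alpha^{\cC^n}\ge\uR_\alpha^\cC$. For $\alpha<1$ this is Theorem~\ref{thm:sharp} applied to $\cC^n$. For $\alpha=1$, let $0<b<\uR_1^\cC$. By \eqref{eq:s1}, for large $n$ there is an $E\in\cC^n$ with $\mu^n(E^{\mathsf c})\le\varepsilon$ and $\nu^n(E)\le e^{-nb}$. The nested function $G=1+nb\1_{E^{\mathsf c}}$ then gives $\lR_1^{\cC^n}\ge(1-\varepsilon)nb-\log2$. Let $\varepsilon\to0$ and $b\to\uR_1^\cC$.

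By \eqref{eq:reg}, an additive extension equals $\uR_\alpha$. It remains to check that $\uR_\alpha$ is monotone. Suppose $(\cC,\mu,\nu)$ simulates $(\cC',\mu',\nu')$ through $\Phi$. Given $G'=b_0+\sum_jb_j\1_{A_j^{\mathsf c}}\in K(\cC')$, put $G=b_0+\sum_jb_j\1_{\Phi(A_j)^{\mathsf c}}$. Then $\mu(G)\le\mu'(G')$. For $t>0$, the function
\[
e^{-tG'}=e^{-tb_0}\prod_{j=1}^m\bigl(e^{-tb_j}+(1-e^{-tb_j})\1_{A_j}\bigr)
\]
is a positive combination of indicators of intersections of the $A_j$. The function $e^{-tG}$ is the same combination for their images under $\Phi$. So $\nu(e^{-tG})\le\nu'(e^{-tG'})$. Integrating against $t^{s-1}\,\d t$ gives $\lVert G\rVert_{-s,\nu}\ge\lVert G'\rVert_{-s,\nu'}$ for $s>0$, and hence also for $s=0$. Now apply \eqref{eq:dualR}.
\end{proof}

The restriction $\alpha\le1$ in \eqref{eq:reg} cannot be relaxed.

\begin{theorem}[Failure above order one]\label{thm:fail}
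Let $\alpha>1$ and let $\cC$ be the $\pi$-system of lower quadrants in $\{0,1\}^2$. There are $\mu,\nu$ and an extension $\mathbf R$ of $\R_\alpha$ such that
\[
\mathbf R^{\cC^n}(\mu^n\Vert\nu^n)=\uR_\alpha^{\cC^n}(\mu^n\Vert\nu^n)=n\R_\alpha(\mu\Vert\nu)\ \text{ for all }n,\qquad
\limsup_{n\to\infty}\frac1n\lR_\alpha^{\cC^n}(\mu^n\Vert\nu^n)<\R_\alpha(\mu\Vert\nu).
\]
\end{theorem}

\begin{proof}
The class consists of $\varnothing$, $\{00\}$, $A=\{00,01\}$, $B=\{00,10\}$, and $\Omega$. Put $h=\1_A+\1_B$ and $\beta=\alpha/(\alpha-1)$. Let $\nu$ be uniform and let $\mu$ be proportional to $h^{\beta-1}$. Put $Q=\sum_x\mu(x)^\alpha\nu(x)^{1-\alpha}$ and $\lambda=\mu^\alpha\nu^{1-\alpha}/Q$. The probability measure $\lambda$ vanishes at $11$ and nowhere else.

\textsc{Step (i): The large extension.} Define $\mathbf R$ at a triple to be the infimum of $\R_\alpha(\mu'\Vert\nu')$ over all pairs that simulate it with their full $\sigma$-algebra. It is monotone because simulations compose. It is at least $\lR_\alpha$ because $\lR_\alpha$ is monotone, and at most $\uR_\alpha$ by \eqref{eq:star}. So it is an extension.

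Let $(\mu',\nu')$ simulate $(\cC^n,\mu^n,\nu^n)$ through $\Phi$. Let $A_i,B_i$ be the cylinders over $A,B$ in the $i$th coordinate, and put $H=\prod_i(\1_{\Phi(A_i)}+\1_{\Phi(B_i)})$. For any two sets,
\[
(\1_A+\1_B)^\beta=\1_A+\1_B+(2^\beta-2)\1_{A\cap B}.
\]
So $H$ and $H^\beta$ expand with positive coefficients into indicators of images of product sets. Hence $\mu'(H)\ge\mu(h)^n$ and $\nu'(H^\beta)\le\nu(h^\beta)^n$. We may assume $\mu'\ll\nu'$, and then H\"older's inequality gives
\[
\nu'\bigl((\d\mu'/\d\nu')^\alpha\bigr)\ge\mu'(H)^\alpha\nu'(H^\beta)^{1-\alpha}\ge\bigl(\mu(h)^\alpha\nu(h^\beta)^{1-\alpha}\bigr)^n=Q^n.
\]
Thus $n\R_\alpha\le\mathbf R^{\cC^n}\le\uR_\alpha^{\cC^n}\le n\R_\alpha$.

\textsc{Step (ii): Reduction to single sets.} Let $M_n\ge1$ be the maximum of $\mu^n(E)^\alpha\nu^n(E)^{1-\alpha}$ over nonempty $E\in\cC^n$. The function $\omega$ of \eqref{eq:L} for $\cC^n$ satisfies $\omega(t)\le\min\{1,M_nt^{1-\alpha}\}$ and vanishes for $t\ge4^n$. By Proposition~\ref{prop:comp} and \eqref{eq:Y},
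\[
e^{\alpha(\alpha-1)\lR_\alpha^{\cC^n}}\le\E Y^\alpha=\alpha(\alpha-1)\int_0^\infty\omega(t)t^{\alpha-2}\,\d t=O(nM_n).
\]
So it suffices to show that $\limsup_nM_n^{1/n}<Q$.

\textsc{Step (iii): Types.} Suppose instead that $M_n\ge Q^ne^{-o(n)}$ along a subsequence, and let $E$ attain $M_n$. There are at most $(n+1)^4$ empirical distributions. So for one of them, $\tau=\tau_n$, the set $E_\tau$ of points of $E$ with empirical distribution $\tau$ has $\mu^n(E_\tau)\ge(n+1)^{-4}\mu^n(E)$. Put $\sigma=\tau^n(E_\tau)\le1$. Then
\begin{equation}\label{eq:types}
\mu^n(E)\le(n+1)^4\sigma e^{-n\D_\kl(\tau\Vert\mu)},\qquad\nu^n(E)\ge\sigma e^{-n\D_\kl(\tau\Vert\nu)}.
\end{equation}
Together with the identity
\begin{equation}\label{eq:id}
\alpha\D_\kl(\tau\Vert\mu)-(\alpha-1)\D_\kl(\tau\Vert\nu)=\D_\kl(\tau\Vert\lambda)-\log Q,
\end{equation}
this gives $M_n\le(n+1)^{4\alpha}\sigma Q^ne^{-n\D_\kl(\tau\Vert\lambda)}$. Hence $\tau\to\lambda$ and $\sigma=e^{-o(n)}$.

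Let $\eta=\varepsilon(\delta_{00}+\delta_{11}-\delta_{01}-\delta_{10})$. Since $\lambda(11)=0$, the difference $\D_\kl(\lambda+\eta\Vert\nu)-\D_\kl(\lambda\Vert\nu)$ is $\varepsilon\log\varepsilon+O(\varepsilon)$. Fix $\varepsilon>0$ so small that this is negative and $\lambda+\eta$ is strictly positive. The signed measure $\eta$ has total mass zero and is nonnegative on $\cC$. So for large $n$, Lemma~\ref{lem:fubini} gives
\[
(\tau+\eta)^n(E)\ge\tau^n(E)\ge e^{-o(n)}.
\]
Under $(\tau+\eta)^n$, the log-likelihood ratio with respect to $\nu^n$ is a sum of independent, uniformly bounded terms. By Hoeffding's inequality, it exceeds its mean by any fixed multiple of $n$ only with exponentially small probability. Therefore $\nu^n(E)\ge e^{-n\D_\kl(\lambda+\eta\Vert\nu)-o(n)}$. With the first bound in \eqref{eq:types}, we get
\[
\frac1n\log M_n\le-\alpha\D_\kl(\lambda\Vert\mu)+(\alpha-1)\D_\kl(\lambda+\eta\Vert\nu)+o(1).
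\]
By \eqref{eq:id} at $\tau=\lambda$ and the choice of $\varepsilon$, the limit of the right side is less than $\log Q$. This is a contradiction.
\end{proof}

\section{The Choquet integral problem}\label{sec:cho}

Wang and Lim ask for a definition by Choquet integrals under which their Theorems~4.1 and 4.8 remain true. The first lists linearity in $f$, n\-o\-n\-negativity, affine invariance, the bound by $\D_f$, and an identity property. The second lists inequalities between divergences. Two of its displays also involve the smallest atom of $\nu$, and we do not treat those.

The remaining requirements are met by $\LD_f^\cC$. For the hinge $\chi_t(x)=(x-t)_+-(1-t)_+$, the functions $g=(1-\varepsilon)\1_A$ and Proposition~\ref{prop:comp} show that $\lD_{\chi_t}^\cC=\omega(t)-(1-t)_+$. So
\[
\LD_f^\cC=\int_{(0,\infty)}\lD_{\chi_t}^\cC\,f''(\d t)
\]
is a weighted average of Choquet divergences.

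\begin{proposition}\label{prop:L}
On every $\pi$-system, $\LD_f^\cC$ is linear under positive combinations of $f$, nonnegative, affine invariant, and at most $\D_f$, and $\LD_\tv^\cC=\KS^\cC$. Every relation among standard $f$-divergences that holds for all pairs of probability measures also holds among the $\LD_f^\cC$. If $f$ is strictly convex at $1$ and $\LD_f^\cC(\mu\Vert\nu)=\LD_f^\cC(\nu\Vert\mu)=0$, then $\mu=\nu$ on $\sigma(\cC)$.
\end{proposition}

\begin{proof}
The first sentence follows from \eqref{eq:L} and Proposition~\ref{prop:comp}. Let $\nu^\circ$ be the law of $Y$, and let $\mu^\circ$ be $y\,\nu^\circ(\d y)$ together with mass $\delta$ at the point $-1$. By \eqref{eq:Y}, $\LD_f^\cC(\mu\Vert\nu)=\D_f(\mu^\circ\Vert\nu^\circ)$ for all $f$ at once, which proves the second. If this vanishes and $f$ is strictly convex at $1$, then $\mu^\circ=\nu^\circ$, and so $\KS^\cC(\mu\Vert\nu)=0$. Using both orders gives $\mu=\nu$ on $\cC$, and hence on $\sigma(\cC)$.
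\end{proof}

The last theorem shows that linearity in $f$ is compatible with Stein's lemma only when $\cC$ is essentially a lattice.

\begin{theorem}[Rigidity]\label{thm:rigid}
For a $\pi$-system $\cC$ the following are equivalent.
\begin{enumerate}[\upshape (a)]
\item\label{it:fam} There are numbers $\mathbf D_f(\mu\Vert\nu)\in[0,\infty]$, defined for all $\mu,\nu$ and all $f\in\cF$ that are finite at $0$ and strictly convex at $1$, which are linear under positive combinations of $f$ and satisfy
\[
\mathbf D_f\le\D_f,\qquad\tfrac12\mathbf D_\hl\le\mathbf D_\tv=\KS^\cC,\qquad\mathbf D_\kl=\uR_1^\cC.
\]
\item\label{it:lat} For all $A,B\in\cC$ and every probability measure $m$, we have $\inf_{C\in\cC}m\bigl(C\triangle(A\cup B)\bigr)=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume \ref{it:lat}. Then the closure of $\cC$ in the pseudometric $(\mu+\nu)(A\triangle B)$ is a lattice. Passing to this closure changes neither $\omega$ nor the set of subdensities. So $\LD_f^\cC=\uD_f^\cC$ by Proposition~\ref{prop:comp}, and $\mathbf D_f=\LD_f^\cC$ satisfies \ref{it:fam} by Proposition~\ref{prop:L}.

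Assume \ref{it:fam}. Put $S=A\cup B$ and $N=\1_{A^{\mathsf c}}+\1_{B^{\mathsf c}}$. We may suppose $0<m(S)<1$. For $c>0$ define probability measures by
\[
\d\mu\propto(\1_S+e^{-c/2}\1_{S^{\mathsf c}})\,\d m,\qquad\d\nu\propto e^{cN}\,\d\mu.
\]
We have $N\le1$ on $S$ and $N=2$ off $S$. So as $c\to\infty$, $\mu\to m(\cdot\mid S)$ and $\nu\to m(\cdot\mid S^{\mathsf c})$ in total variation, and $\D_\hl(\mu\Vert\nu)\to2$.

Fix $c$. The ratio $\d\mu/\d\nu$ takes values in a compact interval $I\subseteq(0,\infty)$, which we choose with $1$ in its interior. So the deficiency $\Delta(f)=\D_f-\mathbf D_f$ is finite, lies in $[0,\D_f]$, and is linear under positive combinations. Using $G=1+cN$ in \eqref{eq:dualR} gives $\uR_1^\cC=\D_\kl$, that is, $\Delta(f_\kl)=0$.

Let $\tilde f$ agree with $f_\hl$ on $I$ and continue along its tangents outside $I$. For small $\varepsilon>0$, the function $f_\kl-\varepsilon\tilde f$ is strictly convex. Hence $\varepsilon\Delta(\tilde f)\le\Delta(f_\kl)=0$. For $0<\eta<1$, the function $f_\hl-(1-\eta)\tilde f$ is convex and equals $\eta f_\hl$ on $I$. Hence
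\[
\Delta(f_\hl)=\Delta\bigl(f_\hl-(1-\eta)\tilde f\bigr)\le\eta\D_\hl,
\]
and so $\Delta(f_\hl)=0$. It follows that $\KS^\cC(\mu\Vert\nu)\ge\frac12\D_\hl(\mu\Vert\nu)$. Letting $c\to\infty$ gives
\[
\sup_{C\in\cC}\bigl(m(C\mid S)-m(C\mid S^{\mathsf c})\bigr)=1,
\]
which is \ref{it:lat}.
\end{proof}

Quadrants and intervals fail \ref{it:lat}. By Theorem~\ref{thm:unique}, no family of extensions that solves the problem of Wang and Lim on all $\pi$-systems, and reduces to $\KS^\cC$ for total variation, can have an additive Kullback--Leibler divergence.

\section{Conclusion}

Closure under intersections is enough for the Stein and Chernoff theorems, and it singles out one R\'enyi divergence for each order $0\le\alpha\le1$. Closure under unions is what allows these divergences to belong to a family that is linear in $f$ and contains the Kolmogorov--Smirnov divergence, as happens for rays. We have not found a closed form for the optimal bound in Theorem~\ref{thm:sharp} when $1/2<\alpha<1$, nor the growth rate of the Choquet divergence on $\cC^n$ when $\alpha>1$.

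\end{document}
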